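# Exact Comparison of Poisson Sensor Schedules for Continuous-Discrete Kalman Filtering, and Their Sparsification at Bounded Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean error covariance of a continuous-discrete Kalman filter with Poisson arrivals obeys no closed equation, so sensing rates are usually designed through surrogates. We prove two results about the exact mean. First, one open-loop schedule is at least as good as another for every linear Gaussian plant if and only if the vector fields of their covariance-form surrogates are ordered. Second, every constant-rate schedule, on any number of sensors, can be replaced by one with $\tilde O((n^2p\kappa+n_c)/\varepsilon^2)$ active sensors. Here $n$ is the state dimension, $p$ bounds the outputs per sensor, and $n_c$ counts the resource constraints. The replacement reproduces the exact mean covariance up to a factor $1\pm\varepsilon$ in the rates, at all times and for all plants whose open-loop signal-to-noise ratio is at most $\kappa\ge1$. It is found by random sampling, without knowledge of the plant. For scalar sensors, the term $n^2\kappa/\varepsilon^2$ is optimal up to logarithms when $n^{-1/2}\le\varepsilon\le c$ and $\kappa\le e^{cn}$, with $c>0$ an absolute constant. By contrast, $O(n/\varepsilon^2)$ sensors suffice to reproduce the information-form surrogate.

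## I. Introduction

A sensor network that reports asynchronously is naturally modeled by Poisson arrivals, and its estimator by the *continuous-discrete Kalman filter (CD-KF)*. The designer chooses the arrival rates and is judged by the mean error covariance. This mean satisfies no closed differential equation. Since the early work on intermittent observations and randomized sensor selection [3], [4], design has therefore relied on deterministic bounds.

The closest work is that of Choe and Han [1]. They introduce an information-form surrogate that scales well with the number of sensors, and prove that it is a lower bound on the mean covariance. Together with the covariance-form upper bound of Al Ahdab et al. [2], it brackets the performance of any given schedule.

The bracket leaves two questions open. It cannot rank two schedules whose intervals overlap. It also does not tell us whether the simplicity of the information form in many-sensor settings is shared by the filter itself. That surrogate depends on the rates only through one $n\times n$ matrix, so spectral sparsification [5]–[7] reproduces it with $O(n/\varepsilon^2)$ sensors. Similar methods preserve Gramians [8] and deterministic Riccati equations [9]; see [10] for a survey of sparsity in control. Transferring such a result to the Poisson filter through the bracket, however, loses a factor $1+\kappa$ in the rates, where $\kappa$ is the signal-to-noise ratio (SNR). This loss remains as $\varepsilon\to0$.

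This paper answers both questions for guarantees that hold uniformly over plants. First, we give a necessary and sufficient condition for one schedule to dominate another. It needs no stability or SNR assumption, and shows that the covariance-form surrogate, although biased, induces exactly the same plant-independent ordering as the true filter. Second, for constant rates and open-loop SNR at most $\kappa\ge1$, we show that $\tilde O((n^2p\kappa+n_c)/\varepsilon^2)$ sensors reproduce the true filter to rate accuracy $\varepsilon$. For scalar sensors we prove a lower bound that matches the term $n^2\kappa/\varepsilon^2$ up to logarithms, in the range $n^{-1/2}\le\varepsilon\le c$, $\kappa\le e^{cn}$. The notation $\tilde O$ hides logarithms of $n,n_c,\kappa,1/\varepsilon$, but nothing that depends on the number of sensors.

Several ingredients are borrowed. The comparison question goes back to the ordering of linear normal experiments [11], and our criterion resembles the less-noisy order on channels [12]. Its proof uses the Poisson perturbation formula [13]. The sparsifier uses leverage and sensitivity sampling [5], [14], analyzed by chaining as in [15]. Our covering argument, which saves a factor $n$ over parameter counting, combines rank-one log-determinant updates [16], [17] with the conversion of mistake bounds into covers [18]. The counting step in the lower bound follows the approach of [19].

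Section II fixes the model, and Section III describes the sampling construction. Section IV contains the theorems and proofs. Section V gives two examples, and Section VI concludes.

## II. Problem Setup

The state $x(t)\in\mathbb R^n$ evolves on $[0,T]$ according to
$$dx=Ax\,dt+Q^{1/2}dw,\qquad x(0)\sim\mathcal N(m_0,P_0),$$
where $w$ is a standard Wiener process, $Q\succeq0$ and $P_0\succ0$. We call $(A,Q,P_0)$ the *plant*. Its *open-loop covariance* is $\Pi(t)\triangleq\operatorname{Cov}x(t)$.

Sensor $j\in\{1,\dots,M\}$ reports $H_jx(t)$, plus independent $\mathcal N(0,R_j)$ noise with $R_j\succ0$, at the points of a Poisson process of intensity $\lambda_j(t)$. These processes are independent of each other and of the state and noises. By whitening and discarding redundant outputs, we assume that $R_j=I$ and that $H_j$ has full row rank $p_j\le p\le n$. Put $S_j\triangleq H_j^\top H_j$.

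A *schedule* is a deterministic bounded measurable map $\lambda:[0,T]\to\mathbb R_+^M$. Constant schedules are identified with vectors, and a sensor is *active* if its rate is positive.

### A. Background: The CD-KF and Its Surrogates

Between arrivals, the error covariance satisfies $\dot P=AP+PA^\top+Q$. An arrival from sensor $j$ subtracts
$$g_j(P)\triangleq PH_j^\top(I+H_jPH_j^\top)^{-1}H_jP,\qquad 0\preceq g_j(P)\preceq P.$$
By Dynkin's formula, the mean $\bar P^\lambda(t)\triangleq\mathbb E P(t)$ satisfies
$$\dot{\bar P}=A\bar P+\bar PA^\top+Q-\sum_j\lambda_j(t)\,\mathbb E\,g_j(P(t)).\tag{1}$$
The covariance-form surrogate $P^\lambda_{\rm cov}$ replaces $\mathbb E g_j(P)$ by $g_j(P_{\rm cov})$. The information-form surrogate $P^\lambda_{\rm info}$ replaces it by $P_{\rm info}S_jP_{\rm info}$. By [1, Theorem 2],
$$P_{\rm info}^\lambda(t)\preceq\bar P^\lambda(t)\preceq P_{\rm cov}^\lambda(t).\tag{2}$$

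### B. Scheduling, Comparison and Sparsification

The scheduling problem of [1] is
$$\min_\lambda\ \int_0^T\langle W(t),\bar P^\lambda(t)\rangle\,dt+\langle W_T,\bar P^\lambda(T)\rangle\quad\text{s.t.}\quad C\lambda(t)\le b.\tag{3}$$
Here $W(t),W_T\succeq0$, the vector $b$ is positive, and $C\in\mathbb R_+^{n_c\times M}$ has no zero column. Feasible schedules are called *admissible*. They satisfy $\lambda_j\le\bar\lambda_j\triangleq\min_{i:C_{ij}>0}b_i/C_{ij}$.

We describe classes of plants through their open-loop covariances. A set $\mathcal K\subseteq\mathbb S_{++}^n$ is a *lower set* if $P\in\mathcal K$ and $0\prec P'\preceq P$ imply $P'\in\mathcal K$. A *$\mathcal K$-plant* is a plant with $\Pi(t)\in\mathcal K$ on $[0,T]$. The choice $\mathcal K=\mathbb S_{++}^n$ allows all plants. The choice
$$\mathcal K_\kappa\triangleq\{P\succ0:\ H_jPH_j^\top\preceq\kappa I\ \text{ for all }j\}$$
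allows the plants with *open-loop SNR at most $\kappa$*. For Hurwitz $A$, one value of $\kappa$ serves all horizons.

**Definition 1.** Schedule $\lambda$ *dominates* $\nu$ on $\mathcal K$ if $\bar P^\lambda(t)\preceq\bar P^\nu(t)$ for all $t\in[0,T]$ and all $\mathcal K$-plants.

**Definition 2.** Let $\lambda$ and $\nu$ be constant, with every sensor active in $\nu$ also active in $\lambda$. Then $\nu$ is an *$(\varepsilon,\kappa)$-sparsifier* of $\lambda$ if
$$\bar P^{(1+\varepsilon)\lambda}(t)\preceq\bar P^\nu(t)\preceq\bar P^{(1-\varepsilon)\lambda}(t)$$
for all $t\in[0,T]$ and all $\mathcal K_\kappa$-plants.

Both definitions concern the exact mean. They therefore order the costs in (3) for every choice of weights.

## III. Information-Form Sampling

### A. Effective Information

For $P\succeq0$ and $\lambda\in\mathbb R^M$, define
$$G_j(P)\triangleq H_j^\top(I+H_jPH_j^\top)^{-1}H_j,\qquad G_\lambda(P)\triangleq\sum_j\lambda_jG_j(P).$$
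Both surrogates have the form $\dot P=AP+PA^\top+Q-PGP$. The covariance form takes $G=G_\lambda(P)$, and the information form takes $G=G_\lambda(0)=\sum_j\lambda_jS_j\triangleq U_\lambda$. On $\mathcal K_\kappa$,
$$(1+\kappa)^{-1}S_j\preceq G_j(P)\preceq S_j.\tag{4}$$

### B. Sampling Rounds

Let $\lambda\ne0$ be constant. Delete the inactive sensors and the rows of $C$ with $(C\lambda)_i=0$. Define the probability vector
$$\pi_j\triangleq\frac{\lambda_j\operatorname{tr}(U_\lambda^\dagger S_j)}{2\operatorname{rank}U_\lambda}+\frac1{2n_c}\sum_{i=1}^{n_c}\frac{C_{ij}\lambda_j}{(C\lambda)_i},\tag{5}$$
where $\dagger$ denotes the pseudoinverse. A *sampling round of size $K$* draws $K$ indices independently from $\pi$ and returns
$$\nu_j\triangleq\frac{\lambda_j}{K\pi_j}\,\#\{\text{draws equal to }j\}.$$
The output has at most $K$ active sensors. Computing (5) takes time linear in $M$ and does not involve the plant.

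## IV. Theoretical Analysis

We first reduce dominance to a pointwise inequality for $G_\lambda(\cdot)$. We then determine how many sensors are needed to approximate this matrix function. All constants implied by $O(\cdot)$ are absolute.

### A. Exact Schedule-wise Comparison

Fix $t\in[0,T]$ and $v\in\mathbb R^n$. A *configuration* $\eta$ is a finite collection of arrivals $(j,s)$ with $s\le t$. Conditioning on the measurements in $\eta$, define
$$\Sigma_\eta(s)\triangleq\operatorname{Cov}(x(s)\mid\eta),\qquad u_\eta(s)\triangleq\operatorname{Cov}(x(s),v^\top x(t)\mid\eta).$$

**Lemma 1 (Rate Sensitivity).**

*(a) Let $\mathbb E_r$ denote expectation over $\eta$ under the schedule $(1-r)\nu+r\lambda$. For every plant,*
$$v^\top\big(\bar P^\nu(t)-\bar P^\lambda(t)\big)v=\int_0^1\!\!\int_0^t\mathbb E_r\Big[u_\eta(s)^\top G_{\lambda(s)-\nu(s)}\big(\Sigma_\eta(s)\big)\,u_\eta(s)\Big]ds\,dr.\tag{6}$$

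*(b) For every $\mathcal K_\kappa$-plant and $\alpha\in(0,1]$, we have $\bar P^{\alpha\lambda}(t)\preceq\alpha^{-(1+\kappa)}\bar P^\lambda(t)$.*

The proof is in the Appendix. Equation (1) cannot compare two schedules directly, because it averages $g_j$ under two different laws. In (6), both schedules are evaluated at the same random matrix.

**Theorem 1 (Exact Comparison).** *For any lower set $\mathcal K$ and any schedules $\lambda,\nu$, the following are equivalent.*

*(i) $\lambda$ dominates $\nu$ on $\mathcal K$.*

*(ii) $P^\lambda_{\rm cov}(t)\preceq P^\nu_{\rm cov}(t)$ for all $t\in[0,T]$ and all $\mathcal K$-plants.*

*(iii) For almost every $t$, $G_{\lambda(t)}(P)\succeq G_{\nu(t)}(P)$ for all $P\in\mathcal K$.*

*Proof.* *(iii) implies (i).* For a $\mathcal K$-plant, $0\prec\Sigma_\eta(s)\preceq\Pi(s)$, so $\Sigma_\eta(s)\in\mathcal K$. The integrand in (6) is therefore nonnegative.

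*(iii) implies (ii).* Since $0\preceq g_j(P)\preceq P$, we have $0\prec P_{\rm cov}^\nu\preceq\Pi$, so $P^\nu_{\rm cov}$ stays in $\mathcal K$. Let $L_j$ be the Kalman gain of sensor $j$ at $P^\nu_{\rm cov}$, and let $F_j=I-L_jH_j$. Optimality of the Kalman gain gives
$$P-g_j(P)\preceq F_jPF_j^\top+L_jL_j^\top,$$
with equality at $P=P^\nu_{\rm cov}$. Put $E=P^\lambda_{\rm cov}-P^\nu_{\rm cov}$. Using (iii) and then this inequality,
$$\begin{aligned}\dot E&\preceq AE+EA^\top-\sum_j\lambda_j\big(g_j(P^\lambda_{\rm cov})-g_j(P^\nu_{\rm cov})\big)\\&\preceq AE+EA^\top+\sum_j\lambda_j\big(F_jEF_j^\top-E\big).\end{aligned}$$
The last expression is linear in $E$, and its flow preserves $\mathbb S^n_+$. As $E(0)=0$, variation of constants gives $E\preceq0$.

*Each of (i) and (ii) implies (iii).* Fix $X\in\mathcal K$ and take $A=-aI$, $Q=2aX$, $P_0=X$. Then $\Pi\equiv X$, and (1) gives
$$X-\bar P^\lambda(t)=\int_0^te^{-2a(t-s)}\sum_j\lambda_j(s)\,\mathbb E\,g_j(P(s))\,ds.$$
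As $a\to\infty$, the right side tends to zero uniformly in $t$. Since $X-P(s)\succeq0$, it follows that $\mathbb E\|X-P(s)\|\to0$, and hence $\mathbb Eg_j(P(s))\to g_j(X)$, uniformly in $s$. At every Lebesgue point $t>0$ of $\lambda$ we obtain
$$2a\big(X-\bar P^\lambda(t)\big)\longrightarrow XG_{\lambda(t)}(X)X.$$
The same argument gives the same limit for $P^\lambda_{\rm cov}$, and it applies to $\nu$ as well. The Lebesgue points do not depend on $X$, and $X$ is invertible, so (iii) follows. ∎

Condition (iii) is linear in the rates. This has several consequences for the exact objective.

**Corollary 1 (Convexity, Exchange Rate and Pruning).** *Let $\mathcal K$ be a lower set.*

*(a) The schedules that dominate a given schedule on $\mathcal K$ form a convex set.*

*(b) For constant $\lambda,\nu$ with $U_\lambda\succ0$, the least $\alpha$ such that $\alpha\lambda$ dominates $\nu$ on $\mathcal K$ is*
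$$\sup_{P\in\mathcal K,\ u\ne0}\frac{u^\top G_\nu(P)u}{u^\top G_\lambda(P)u}.$$

*(c) Suppose that some $\zeta\in\mathbb R^M_+$ satisfies $\zeta_k=0$, $C\zeta\le Ce_k$ and $G_\zeta\succeq G_k$ on $\mathcal K$. Then deleting sensor $k$ leaves the optimal value of (3) unchanged for every $\mathcal K$-plant.*

*Proof.* Parts (a) and (b) follow directly from (iii). For (c), if $\lambda$ is admissible, then $\lambda+\lambda_k(\zeta-e_k)$ is admissible, dominates $\lambda$, and does not use sensor $k$. ∎

### B. Plant-Independent Sparsification

By Theorem 1, the inequalities in Definition 2 are equivalent to
$$(1-\varepsilon)G_\lambda(P)\preceq G_\nu(P)\preceq(1+\varepsilon)G_\lambda(P)\qquad\text{for all }P\in\mathcal K_\kappa.\tag{7}$$
By continuity, (7) extends to every $P\succeq0$ with $H_jPH_j^\top\preceq\kappa I$ for all $j$. Ordinary spectral sparsification is the single case $P=0$.

We use two standard facts [20].

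- The unit sphere of $\mathbb R^d$ has a $\rho$-net of size at most $(1+2/\rho)^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net.
- (Bernstein) Consider $K$ i.i.d. variables bounded in absolute value by $b_0$, with second moment at most $v_0$. With probability at least $1-2e^{-x}$, their average is within $O(\sqrt{v_0x/K}+b_0x/K)$ of its mean.

Given a set $\mathcal J$ of sensors, call $\mathcal N\subset\mathcal K_\kappa$ an *$s$-cover for $\mathcal J$* if every $P\in\mathcal K_\kappa$ has some $P'\in\mathcal N$ with
$$e^{-s}G_j(P)\preceq G_j(P')\preceq e^sG_j(P)\qquad\text{for all }j\in\mathcal J.$$
Although $P$ has order $n^2$ parameters, the next lemma describes it to fixed multiplicative accuracy with only about $np$ bits, up to logarithms.

**Lemma 2 (Multiplicative Covering).** *Let $\kappa\ge1$, $s\in(0,1]$ and $\ell=\log(2n\kappa/s)$. There is an $s$-cover $\mathcal N_s$ for $\mathcal J$ with*
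$$\log|\mathcal N_s|=O\Big(\min\Big\{n^2\ell,\ \frac{n\ell\,(\log|\mathcal J|+p\ell)}{s^2}\Big\}\Big).$$

*Proof.* Restricting to the span of the rows of the $H_j$, $j\in\mathcal J$, only lowers $n$. So assume that these rows span $\mathbb R^n$. Choose $n$ of them with the largest absolute determinant, and change coordinates so that they become the standard basis. By Cramer's rule, all entries of these $H_j$ lie in $[-1,1]$, so $\|H_j\|^2\le n^2$. Every $P\in\mathcal K_\kappa$ now has diagonal entries at most $\kappa$. Hence its entries lie in $[-\kappa,\kappa]$, and $P\preceq n\kappa I$.

Put $B_j(P)=I+H_jPH_j^\top$, so that $I\preceq B_j(P)\preceq2\kappa I$. It suffices to partition $\mathcal K_\kappa$ into classes such that
$$B_j(P')\preceq e^sB_j(P)\qquad(j\in\mathcal J)\tag{8}$$
whenever $P,P'$ lie in the same class. One representative from each class then gives an $s$-cover.

*(i) First bound.* Partition the range of each entry into intervals of length $s/n^3$. Within a class, $\|B_j(P)-B_j(P')\|\le s$, which implies (8). There are at most $(3\kappa n^3/s)^{n^2}$ classes.

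*(ii) Second bound.* Let $\theta=s/5$. For each $j\in\mathcal J$, take a $\theta/(4\kappa)$-net of the unit sphere of $\mathbb R^{p_j}$. Each net point $z$ gives a *test vector* $y=(H_j^\top z,1)\in\mathbb R^{n+1}$. There are at most $|\mathcal J|(9\kappa/\theta)^p$ test vectors.

For $P\in\mathcal K_\kappa$, put $X=\operatorname{diag}(P+\theta n^{-2}I,\,1)$. Then $\theta n^{-2}I\preceq X\preceq2n\kappa I$, and
$$z^\top B_j(P)z\le y^\top Xy\le e^\theta z^\top B_j(P)z.\tag{9}$$

We approximate $X$ by successive rank-one corrections, starting from $X_0=2n\kappa I$. At step $k$, find the first test vector, in a fixed order, for which
$$r\triangleq\frac{y^\top Xy}{y^\top X_ky}\notin[e^{-\theta},e^\theta].$$
Stop if there is none. Otherwise set
$$X_{k+1}^{-1}=X_k^{-1}+\beta\,\frac{yy^\top}{y^\top X_ky},\qquad\beta=\begin{cases}e^\theta-1,&r<e^{-\theta},\\e^{-\theta}-1,&r>e^\theta.\end{cases}$$
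Since $\beta>-1$, every $X_k$ is positive definite. Consider the potential
$$\Psi_k=\operatorname{tr}(XX_k^{-1})-\log\det(XX_k^{-1})-(n+1)\ge0.$$
The bounds on $X$ give $\Psi_0\le(n+1)\log(2n^3\kappa/\theta)$. One step changes the potential by $\beta r-\log(1+\beta)$. This is at most $1-e^{-\theta}-\theta$ in the first case, and at most $1-e^\theta+\theta$ in the second. Both are at most $-\theta^2/3$. The procedure therefore stops within $3\Psi_0/\theta^2=O(n\ell/s^2)$ steps.

The final matrix $X_k$ is determined by the sequence of pairs $(y,\operatorname{sign}\beta)$. Classify $P$ by this sequence. The logarithm of the number of classes is at most
$$\frac{3\Psi_0}{\theta^2}\log\big(1+2|\mathcal J|(9\kappa/\theta)^p\big),$$
which has the required order.

If $P,P'$ lie in the same class, then $y^\top X'y\le e^{2\theta}y^\top Xy$ for every test vector. By (9), $z^\top B_j(P')z\le e^{3\theta}z^\top B_j(P)z$ on the net. Moving a unit vector to its nearest net point changes either quadratic form by at most $\theta$. Both forms are at least one on the sphere, so each changes by a factor at most $e^\theta$. This proves (8), since $5\theta=s$. ∎

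**Lemma 3 (Uniform Sampling Accuracy).** *Let $\kappa\ge1$, $\varepsilon\in(0,1/2]$ and $D\ge n\log(2\kappa)$. Suppose that the active sensors of $\lambda$ have $s$-covers with $\log|\mathcal N_s|\le D/s^2$ for all $s\in[\varepsilon/32,1]$. There is an absolute constant $c_0$ such that a sampling round of size*
$$K\ge c_0\,\varepsilon^{-2}\big(n\kappa D\log^2(1/\varepsilon)+n_c\log(2n_c)\big)$$
*satisfies (7) and $C\nu\le(1+\varepsilon)C\lambda$ with probability at least $0.98$.*

*Proof.* By (5), $(C\nu)_i/(C\lambda)_i$ is an average of $K$ i.i.d. variables in $[0,2n_c]$ with mean one. Bernstein's inequality and a union bound give the resource inequality with probability at least $0.99$.

For (7), restrict to the range of $U_\lambda$ and choose coordinates in which $U_\lambda=I$. For a unit vector $u$ and $P\in\mathcal K_\kappa$, define a function of the sampled index by
$$\xi(j)=\lambda_j\,u^\top G_j(P)u/\pi_j.$$
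Its mean is $\mu=u^\top G_\lambda(P)u$, and its sample average is $\hat{\mathbb E}\xi=u^\top G_\nu(P)u$. By (4) and (5), $\mu\ge1/(2\kappa)$ and
$$0\le\xi\le2n\le4n\kappa\,\mu.\tag{10}$$

Let $u$ range over a $1/(12\sqrt\kappa)$-net $\mathcal V$ of the unit sphere, so that $\log|\mathcal V|=O(D)$. Let $s_i=2^{-i}$ for $0\le i\le i_*$, where $\varepsilon/32<s_{i_*}\le\varepsilon/16$. Given $P$, choose approximants $P_i\in\mathcal N_{s_i}$. Write $\xi_i$ and $\mu_i$ for the corresponding functions and means, and set $\xi_{-1}=0$.

For $i\ge1$, the functions $\xi_i$ and $\xi_{i-1}$ agree within a factor $e^{3s_i}$. Hence, for all $i\ge0$,
$$|\xi_i-\xi_{i-1}|\le7s_i\xi_i,\qquad\mu_i\le e\mu.$$
By (10), this increment is bounded by $28s_in\kappa\mu_i$ and has second moment at most $196s_i^2n\kappa\mu_i^2$.

As $u$ and $P$ vary, there are at most $\exp(O(D/s_i^2))$ increments at level $i$. Apply Bernstein's inequality to each, with $x$ a large constant multiple of $D/s_i^2$. With probability at least $0.99$, all increments at all levels satisfy
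$$\big|(\hat{\mathbb E}-\mathbb E)(\xi_i-\xi_{i-1})\big|=O\Big(\sqrt{\frac{n\kappa D}K}+\frac{n\kappa D}{Ks_i}\Big)\mu.$$
There are $O(\log(1/\varepsilon))$ levels, and $\sum_i1/s_i\le64/\varepsilon$. For large $c_0$, summing over the levels gives $|\hat{\mathbb E}\xi_{i_*}-\mu_{i_*}|\le\varepsilon\mu/8$. Since $\xi$ and $\xi_{i_*}$ agree pointwise within a factor $e^{\varepsilon/16}$,
$$\big|u^\top\big(G_\nu(P)-G_\lambda(P)\big)u\big|\le\tfrac\varepsilon2\,u^\top G_\lambda(P)u\qquad(u\in\mathcal V,\ P\in\mathcal K_\kappa).$$

Finally, fix $P$ and write $G=G_\lambda(P)$, so that $I/(2\kappa)\preceq G\preceq I$. The vectors $G^{1/2}u/\|G^{1/2}u\|$, $u\in\mathcal V$, form a net of mesh at most $2\sqrt{2\kappa}/(12\sqrt\kappa)<1/4$. Therefore $\|G^{-1/2}G_\nu(P)G^{-1/2}-I\|\le\varepsilon$, which is (7). ∎

The main theorem applies Lemma 3 twice. The first round removes the dependence on $M$, and the second improves the dependence on $n$.

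**Theorem 2 (Plant-Independent Sparsification).** *Let $\lambda$ be constant, $\kappa\ge1$, $\varepsilon\in(0,1/2]$ and $\Lambda=\log(2nn_c\kappa/\varepsilon)$. With probability at least $0.9$, two sampling rounds return an $(\varepsilon,\kappa)$-sparsifier $\nu$ of $\lambda$ that satisfies $C\nu\le(1+\varepsilon)C\lambda$ and has at most*
$$K(\varepsilon)=O\Big(\frac{n^2p\kappa\Lambda^4+n_c\Lambda}{\varepsilon^2}\Big)$$
*active sensors.*

*Proof.* Use accuracy $\varepsilon/3$ in each round. In the first round, the first bound of Lemma 2 allows $D=O(n^2\Lambda)$. Lemma 3 then leaves a set $\mathcal J$ of $O((n^3\kappa\Lambda^3+n_c\Lambda)/\varepsilon^2)$ active sensors, so $\log|\mathcal J|=O(\Lambda)$.

In the second round, the second bound of Lemma 2 allows $D=O(np\Lambda^2)$, and Lemma 3 gives the stated size. Since $(1\pm\varepsilon/3)^2\in[1-\varepsilon,1+\varepsilon]$, the output satisfies (7) and the resource inequality. Theorem 1 completes the proof. ∎

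By Theorem 1(ii), the same $\nu$ also reproduces the covariance-form surrogate to rate accuracy $\varepsilon$. A piecewise constant schedule can be sparsified interval by interval, because condition (iii) is pointwise in time.

Rate accuracy can also be converted into a cost guarantee within the original budget.

**Corollary 2 (Sparse Near-Optimal Schedules).** *Let $\kappa\ge1$, $\varepsilon\in(0,1]$, $\delta=\varepsilon/(16\kappa)$ and $K=K(\delta)$. There is an explicit list of at most $(33MK\kappa/\varepsilon)^K$ admissible constant schedules, each with at most $K$ active sensors, with the following property. For every admissible constant $\lambda$, some $\nu$ in the list satisfies*
$$\bar P^\nu(t)\preceq(1+\varepsilon)\bar P^\lambda(t)$$
*for all $t\in[0,T]$ and all $\mathcal K_\kappa$-plants.*

*Proof.* List all admissible vectors with at most $K$ nonzero entries whose $j$th entry is a multiple of $\delta\bar\lambda_j/((1+2\delta)K)$. Each entry has at most $2K/\delta$ nonzero levels, which gives the size bound.

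Given $\lambda$, apply Theorem 2 with accuracy $\delta$, and round each nonzero rate up to a multiple of $\delta\bar\lambda_j/K$. Since $C_{ij}\bar\lambda_j\le b_i$, rounding adds at most $\delta b$ to the resource use. Dividing by $1+2\delta$ gives a member $\nu$ of the list.

On $\mathcal K_\kappa$ we have $G_\nu\succeq\alpha G_\lambda$, where $\alpha=(1-\delta)/(1+2\delta)\ge e^{-4\delta}$. Theorem 1 and Lemma 1(b) give
$$\bar P^\nu\preceq\bar P^{\alpha\lambda}\preceq e^{8\kappa\delta}\bar P^\lambda\preceq(1+\varepsilon)\bar P^\lambda.\qquad∎$$

Thus, for fixed $n,n_c,\kappa,\varepsilon$, a list of size polynomial in $M$ contains a $(1+\varepsilon)$-optimal solution of (3) over constant schedules.

### C. Lower Bounds

The next theorem shows that the powers of $n$, $\kappa$ and $\varepsilon$ in the term $n^2\kappa/\varepsilon^2$ are all needed. Part (b) shows that the factor $n^2\kappa$ persists when the subnetwork only has to be at least as good, and may use a constant multiple of the total rate.

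**Theorem 3 (Necessary Number of Sensors).** *There is an absolute constant $c>0$ for which the following hold.*

*(a) Let $n^{-1/2}\le\varepsilon\le c$ and $1\le\kappa\le e^{cn}$. There are scalar sensors and a constant schedule $\lambda$ such that every $(\varepsilon,\kappa)$-sparsifier of $\lambda$ has at least*
$$\frac{c\,n^2\kappa}{\varepsilon^2\log(n\kappa/\varepsilon)}$$
*active sensors.*

*(b) Let $\rho\ge1$ and $8\rho\le\kappa\le e^{cn}$. There are scalar sensors and a constant schedule $\lambda$ such that every constant $\nu$ that dominates $\lambda$ on $\mathcal K_\kappa$ and satisfies $\mathbf 1^\top\nu\le\rho\,\mathbf 1^\top\lambda$ has at least $c\,n^2\kappa/(\rho\log\kappa)$ active sensors.*

*Proof of (a).* We construct many schedules that (7) can distinguish, and then count their sparsifiers.

*(i) Sensors.* There is an absolute constant $c_1\ge1$ such that at least half of all $k\times k$ sign matrices have norm at most $c_1\sqrt k$ [20]. Set
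$$k=\lfloor(4000c_1\varepsilon)^{-2}\rfloor,\qquad\tau=\frac1{c_1\sqrt k}.$$
For small $c$ we have $6\le k\le n/6$ and $4000\varepsilon\le\tau\le1$.

Let $d\ge n/6$ be the largest multiple of $2k$ with $3d\le n$. On the vertex set $\{1,\dots,d\}$, take $d/(2k)$ disjoint complete bipartite graphs with $k$ vertices on each side. Together they have $m=dk/2$ edges.

Let $L=\lceil\kappa\rceil$. Choose unit vectors $v_1,\dots,v_L\in\mathbb R^d$ with $(v_g^\top v_{g'})^2\le10^{-3}$ for $g\ne g'$. Normalized random sign vectors fail this condition with probability at most $L^2e^{-d/2000}$, which is less than one for small $c$.

For every $a\le d$, $g\le L$ and edge $f=\{x,y\}$, introduce the scalar sensor with row
$$h_{a,g,f}=\Big(e_a,\ \sqrt{\kappa/2}\;v_g,\ \tfrac12(e_x+e_y)\Big)\in\mathbb R^{3d}.$$
Vectors and matrices are padded with zeros to dimension $n$. The number of sensors is $M=dLm$, which has order $n^2\kappa/\varepsilon^2$.

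*(ii) Tests.* A *test* consists of an index $a$ and two matrices $V,\sigma$. The matrix $V$ is either $I$ or one of $V_g=I-v_gv_g^\top$. The matrix $\sigma$ is symmetric and supported on the edges, with entries $\sigma_f\in\{0,\pm1\}$ and $\tau\|\sigma\|\le1$. Put
$$u=(e_a,0,0),\qquad P=\operatorname{diag}\big(0,\ V,\ \tfrac12(I+\tau\sigma)\big)\succeq0.$$
Every sensor has $h^\top Ph\le\kappa/2+1/2\le\kappa$, so (7) applies to this $P$. The value of the test is
$$q(\lambda;V,\sigma)\triangleq u^\top G_\lambda(P)u=\sum_{g',f}\frac{\lambda_{a,g',f}}{\frac54+\frac\kappa2v_{g'}^\top Vv_{g'}+\frac\tau4\sigma_f}.$$
The denominators always exceed one, and they exceed $\kappa/4$ for all but at most one $g'$. If all rates are at most $3$, every test therefore has value at most $3m+(L-1)12m/\kappa\le15m$.

*(iii) Schedules.* A sign vector $\omega\in\{\pm1\}^M$ consists of $M/k^2$ matrices of size $k\times k$, one for each $a$, $g$ and bipartite component. For at least $2^{M-M/k^2}$ sign vectors, all these matrices have norm at most $1/\tau$.

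By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ points. Greedy selection thus gives a set $\Omega$ of such sign vectors, pairwise differing in at least $M/4$ positions, with
$$|\Omega|\ge e^{M/8}2^{-M/k^2}\ge e^{M/10}.$$
For $\omega\in\Omega$, let $\lambda^\omega=2\cdot\mathbf 1+\omega$.

*(iv) Separation.* Fix distinct $\omega,\omega'\in\Omega$, and let $\Delta=\omega-\omega'$. For some pair $(a,g)$, the two vectors differ on at least $m/4$ edges. Set $\sigma_f=\Delta_{a,g,f}/2$, which gives $\tau\|\sigma\|\le1$. Define
$$\phi(x)=\frac1{x-\tau/4}-\frac1{x+\tau/4}=\frac{\tau/2}{x^2-\tau^2/16},\qquad x_*=\frac54+\frac\kappa2.$$
Since $\sigma_f\in\{0,\pm1\}$,
$$\begin{aligned}&q(\Delta;V_g,-\sigma)-q(\Delta;V_g,\sigma)-q(\Delta;I,-\sigma)+q(\Delta;I,\sigma)\\&\qquad=\sum_{g',f}\Delta_{a,g',f}\,\sigma_f\Big[\phi\big(x_*-\tfrac\kappa2(v_g^\top v_{g'})^2\big)-\phi(x_*)\Big].\end{aligned}\tag{11}$$
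The terms with $g'=g$ contribute at least
$$\frac m2\big[\phi(5/4)-\phi(7/4)\big]\ge\frac m2\Big(\frac{8\tau}{25}-\frac\tau6\Big)\ge\frac{\tau m}{14}.$$
For $g'\ne g$, the two arguments of $\phi$ differ by at most $\kappa/2000$ and are at least $\max\{5/4,\kappa/4\}$. In that range, $|\phi'(x)|\le2\tau/x^3\le32\tau/\kappa^2$. These terms therefore contribute at most
$$2m\kappa\cdot\frac{32\tau}{\kappa^2}\cdot\frac\kappa{2000}=0.032\,\tau m$$
in absolute value. Hence (11) is at least $\tau m/28$. On one of the four tests, the values for $\lambda^\omega$ and $\lambda^{\omega'}$ differ by at least $\tau m/112>32\varepsilon m$.

*(v) Counting.* Suppose that every $\lambda^\omega$ has an $(\varepsilon,\kappa)$-sparsifier $\nu^\omega$ with at most $K$ active sensors. By (7), the test values of $\nu^\omega$ and $\lambda^\omega$ differ by at most $15\varepsilon m$. Each sensor enters some test with coefficient at least $1/(2\kappa)$, so every entry of $\nu^\omega$ is at most $45\kappa m$.

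Round the entries down to multiples of $\varepsilon/L$. This changes each test value by at most $\varepsilon m$. The rounded vector thus has test values within $16\varepsilon m$ of those of $\lambda^\omega$. By step (iv), the rounded vectors are distinct, so
$$e^{M/10}\le\big(M(1+45\kappa mL/\varepsilon)\big)^K.$$
Taking logarithms proves (a).

*Proof of (b).* We use the restricted isometry property of random sign matrices [21]. For an absolute constant $c_2$, if $d\ge c_2(r+1)\log(em/(r+1))$, then there are unit vectors $v_1,\dots,v_m\in\mathbb R^d$ such that every $r+1$ of them have Gram matrix at least $I/2$. In particular, each has squared distance at least $1/2$ from the span of any $r$ others.

Take
$$d=\lfloor n/2\rfloor,\qquad r=\Big\lfloor\frac d{2c_2\log\kappa}\Big\rfloor,\qquad m=\Big\lfloor\frac{r\kappa}{4\rho}\Big\rfloor.$$
For small $c$ we have $r\ge1$ and $m\ge2r$, and the condition on $d$ holds. Give rate one to each sensor $h_{a,i}=(e_a,\sqrt\kappa\,v_i)$, for $a\le d$ and $i\le m$.

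Let $\nu$ be as in the statement. At least half of the indices $a$ satisfy $\sum_i\nu_{a,i}\le2\rho m$. Suppose that, for such an $a$, there are $r$ inactive sensors $(a,i)$. Let $V$ project onto the orthogonal complement of their vectors $v_i$. With $P=\operatorname{diag}(0,V)$ and $u=(e_a,0)$,
$$u^\top G_\nu(P)u\le\frac{2\rho m}{1+\kappa/2}<r\le u^\top G_\lambda(P)u.$$
Since $P$ lies in the closure of $\mathcal K_\kappa$, this contradicts Theorem 1. Each such $a$ therefore has more than $m-r\ge m/2$ active sensors. The total is at least $dm/4$, which proves (b). ∎

## V. Examples

*Dominance without pathwise ordering.* Replace a sensor by one with twice the noise covariance and twice the rate. Per unit of the original rate, its effective information changes from $H^\top(I+HPH^\top)^{-1}H$ to the larger matrix $H^\top(I+\frac12HPH^\top)^{-1}H$. By Theorem 1, the mean covariance does not increase for any plant.

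No coupling orders the two filters pathwise. For a static scalar plant and small $t$, the original sensor delivers information at least $S$ by time $t$ with probability of order $t$. Its replacement does so only with probability of order $t^2$.

Repeating the replacement for all sensors leaves $P_{\rm info}$ fixed and makes $P_{\rm cov}$ converge to it. By (2), the exact means decrease monotonically to the information-form surrogate.

*Equal surrogates with different performance.* Let $n=2$. Let $\lambda$ run the scalar sensors $e_1,e_2$ at unit rate, and let $\nu$ run $(e_1\pm e_2)/\sqrt2$ at unit rate. The total rates agree and $U_\lambda=U_\nu=I$, so the information-form surrogates coincide for every plant. At $P=\operatorname{diag}(0,\kappa)$, however,
$$e_1^\top G_\lambda(P)e_1=1,\qquad e_1^\top G_\nu(P)e_1=\frac1{1+\kappa/2}.$$
By Corollary 1(b), the rates of $\nu$ must be multiplied by at least $1+\kappa/2$ before it dominates $\lambda$ on $\mathcal K_\kappa$.

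## VI. Conclusion

We showed that the plant-independent ordering of Poisson schedules by exact mean covariance is decided by the matrix function $G_\lambda(\cdot)$. For constant rates and bounded open-loop SNR, this yields sparsifiers whose size does not depend on the number of available sensors. For scalar sensors and a bounded number of resource constraints, the worst-case size is $n^2\kappa/\varepsilon^2$ up to logarithms, throughout the range of Theorem 3(a). This is about $n\kappa$ times the size that suffices for the information-form surrogate.

The constants are not optimized, $\kappa$ can grow with the horizon for plants that are not Hurwitz, and Corollary 2 is not a practical algorithm for (3). Two questions remain open: whether the factor $p$ is necessary, and whether a single known time-invariant plant allows a size that is only polylogarithmic in $\kappa$.

## Appendix

*Proof of Lemma 1.* Let $f(\eta)=\operatorname{Var}(v^\top x(t)\mid\eta)$. This function is measurable and bounded by $v^\top\Pi(t)v$. Write $\chi=(j,s)$ for an arrival, $\lambda(\chi)=\lambda_j(s)$, and $\int d\chi=\sum_j\int_0^tds$. Then
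$$v^\top\bar P^\lambda(t)v=e^{-\int\lambda(\chi)d\chi}\sum_{k\ge0}\frac1{k!}\int f(\chi_1,\dots,\chi_k)\prod_{i=1}^k\lambda(\chi_i)\,d\chi_i.$$
The series may be differentiated term by term along $(1-r)\nu+r\lambda$. This gives the perturbation formula
$$\frac d{dr}\mathbb E_rf=\int\big(\lambda(\chi)-\nu(\chi)\big)\,\mathbb E_r\big[f(\eta+\chi)-f(\eta)\big]\,d\chi.\tag{12}$$
Gaussian conditioning on one further measurement $\chi=(j,s)$ gives
$$f(\eta+\chi)-f(\eta)=-u_\eta(s)^\top G_j\big(\Sigma_\eta(s)\big)u_\eta(s).$$
Neither $u_\eta(s)$ nor $\Sigma_\eta(s)$ depends on $j$. Summing over $j$ and integrating over $r$ proves (a).

For (b), let $\varphi(\alpha)=v^\top\bar P^{\alpha\lambda}(t)v$. The Mecke identity [13] states that, under intensity $\alpha\lambda$, every bounded measurable $F$ satisfies
$$\mathbb E\sum_{\chi\in\eta}F(\chi,\eta-\chi)=\int\alpha\lambda(\chi)\,\mathbb EF(\chi,\eta)\,d\chi.$$
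Together with (12), it gives
$$-\alpha\varphi'(\alpha)=\mathbb E\sum_{\chi\in\eta}\big[f(\eta-\chi)-f(\eta)\big].$$

Fix $\eta$. Choose a finite-dimensional standard Gaussian vector $Z$ such that $v^\top x(t)$, centered, equals $a^\top Z$, and the centered noiseless output of each arrival $\chi$ equals $F_\chi Z$. The SNR assumption gives $F_\chi F_\chi^\top\preceq\kappa I$. Put
$$Y=I+\sum_{\chi\in\eta}F_\chi^\top F_\chi,\qquad Y_\chi=Y-F_\chi^\top F_\chi\succeq I.$$
Then $f(\eta)=a^\top Y^{-1}a$, and the Woodbury identity gives
$$\begin{aligned}f(\eta-\chi)-f(\eta)&=a^\top Y^{-1}F_\chi^\top\big(I+F_\chi Y_\chi^{-1}F_\chi^\top\big)F_\chi Y^{-1}a\\&\le(1+\kappa)\|F_\chi Y^{-1}a\|^2.\end{aligned}$$
The sum over $\chi$ is at most $(1+\kappa)a^\top Y^{-1}(Y-I)Y^{-1}a\le(1+\kappa)f(\eta)$. Hence $-\alpha\varphi'\le(1+\kappa)\varphi$, so $\alpha^{1+\kappa}\varphi(\alpha)$ is nondecreasing. This proves (b). ∎

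## References

[1] H. Choe and S. Han, "Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics," arXiv:2604.21302, 2026.

[2] M. Al Ahdab, J. Leth, and Z.-H. Tan, "Optimal sensor scheduling and selection for continuous-discrete Kalman filtering with auxiliary dynamics," in *Proc. ICML*, 2025.

[3] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] V. Gupta, T. H. Chung, B. Hassibi, and R. M. Murray, "On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage," *Automatica*, vol. 42, 2006.

[5] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[6] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

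[7] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, "Sparse sums of positive semidefinite matrices," *ACM Trans. Algorithms*, vol. 12, 2016.

[8] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[9] C. I. Calle and S. D. Bopardikar, "Probabilistic performance bounds for randomized sensor selection in Kalman filtering," in *Proc. ACC*, 2021.

[10] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[11] O. H. Hansen and E. N. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, vol. 2, 1974.

[12] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

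[14] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," in *Proc. SODA*, 2010.

[15] J. R. Lee, "Spectral hypergraph sparsification via chaining," in *Proc. STOC*, 2023.

[16] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, 1996.

[17] J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon, "Information-theoretic metric learning," in *Proc. ICML*, 2007.

[18] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[19] C. Carlson, A. Kolla, N. Srivastava, and L. Trevisan, "Optimal lower bounds for sketching graph cuts," in *Proc. SODA*, 2019.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.
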